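# Non-Uniform Hardness of Sum and Average Disequalities over Every Dense Value Domain in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the fixpoint semantics of Son and Pontelli, solutions of standard aggregate atoms can be checked in polynomial time, with two exceptions: SUM ≠ and AVG ≠. This note asks whether the exceptions disappear when the collected values must come from a fixed set $D$ of integers, while the bound of the comparison stays arbitrary. We show that they persist for *every* $D$ with at least $2^{b^\varepsilon}$ members of at most $b$ bits, for some $\varepsilon>0$ and all large $b$. Over such a domain, solution checking and answer set checking are co-NP-hard and answer set existence is $\Sigma_2^p$-hard, under polynomial-time reductions with advice. The density cannot be lowered to $2^{b^{o(1)}}$ unless NP has subexponential-size circuits, and the advice cannot be removed for all $D$ unless P = NP. The proofs rest on an unconditional theorem: any large enough set of $b$-bit integers contains an exact copy of any three-dimensional matching instance with $m$ triples and degree at most three, and $b^{O(m)}$ integers are enough.

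## 1 Introduction

Several semantics for recursive aggregates raise the complexity of answer set programming by one level of the polynomial hierarchy (Pelov et al. 2007; Alviano et al. 2023). For the fixpoint semantics, Son and Pontelli (2007) confined the increase to two kinds of atoms. They gave polynomial-time solution checks for SUM, COUNT, MIN, MAX and AVG with every comparison, except SUM ≠ and AVG ≠. They also proved that the check for SUM ≠ is co-NP-complete. That proof needs the freedom to choose the numbers being added, as the following example suggests.

**Example 1.** For a finite set $S$ of integers and an integer $v$, let $P$ be the program
$$p(a)\leftarrow q\quad(a\in S),\qquad\qquad q\leftarrow \mathrm{SUM}(\{X\mid p(X)\})\ne v .$$
The set of all its atoms is an answer set exactly when no subset of $S$ has sum $v$. This is easy to decide if $S$ consists of powers of two, however large. It is also easy if $S$ consists of floating-point numbers of a fixed precision. If SUM is replaced by a product, it is easy whenever $S$ consists of primes, and primes are plentiful. □

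One may therefore hope to extend the tractability result by giving the aggregated argument a suitable *type*: a set of integers rich enough to carry real data, whose arithmetic structure prevents hard instances. Candidates include the primes, the perfect powers, numerals of a prescribed format, and sets designed to have few additive relations.

In this note we show that, unless the polynomial hierarchy collapses, no dense type achieves this. Call $D\subseteq\mathbb Z$ *dense* if, for some $\varepsilon>0$ and all large $b$, it has at least $2^{b^\varepsilon}$ members of absolute value below $2^b$. This is a weak requirement. It is met by the primes, by the values of any non-constant integer polynomial, and by far thinner sets. Only the collected values are restricted to $D$, and the bound $v$ may be any integer. We prove the following.

- Over every dense domain, for SUM ≠ and for AVG ≠, solution checking and answer set checking are co-NP-hard and answer set existence is $\Sigma_2^p$-hard, under non-uniform polynomial-time reductions. One aggregate atom suffices (Theorem 3).
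- For every growth rate $2^{b^{o(1)}}$, some domain growing at least that fast has a subexponential-time solution check (Theorem 4).
- Under a circuit version of the Exponential Time Hypothesis, a domain with a polynomial-time solution check has only $2^{O(\log^2 b\,\log\log b)}$ members of $b$ bits (Theorem 5). Every polynomial growth rate is reached by a domain with such a check.

The usual reductions to subset sum write an instance into the digits of the numbers. We have no control over digits, since nothing is known about $D$ except its size. We represent each choice by a *block* of numbers from $D$ instead. A counting argument produces blocks whose sums satisfy exactly the required relations, and which cannot be used in part.

## 2 Preliminary Definitions

Programs are finite and ground, integers are written in binary, and logarithms are to base 2.

### 2.1 Aggregate Solutions and Answer Sets

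We recall the notions we need from Son and Pontelli (2007). An aggregate atom $\ell$ has the form $aggr(\{X\mid p(X)\})\ \mathtt{op}\ v$ with $v\in\mathbb Z$. It comes with a finite list $\mathcal H(\ell)$ of atoms $p(a)$, and we call these integers $a$ its *values*. In a program, we list only atoms that occur in rule heads, since all others are false in every answer set. AVG is the exact mean, with any fixed convention for the empty set. A rule $r$ has an atom $head(r)$ and a body made of atoms $pos(r)$, negated atoms $neg(r)$ and aggregate atoms $agg(r)$.

**Definition 1 (Aggregate Solution).** A pair $\langle I,J\rangle$ of disjoint subsets of $\mathcal H(\ell)$ is a *solution* of $\ell$ if $\ell$ is true in every interpretation that includes $I$ and avoids $J$.

**Definition 2 (Fixpoint Answer Set).** For interpretations $I$ and $M$, let $K^P_M(I)$ contain $head(r)$ for each $r\in P$ such that

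- $pos(r)\subseteq I$ and $neg(r)\cap M=\emptyset$, and
- $\langle I\cap M\cap\mathcal H(\ell),\ \mathcal H(\ell)\setminus M\rangle$ is a solution of $\ell$ for every $\ell\in agg(r)$.

The operator $K^P_M$ is monotone, and $M$ is an *answer set* of $P$ if $M=lfp(K^P_M)$.

We write SCP for the problem of deciding whether a pair is a solution, ACP for answer set checking, and AEP for answer set existence. For standard aggregates, SCP and ACP are in co-NP and AEP is in $\Sigma_2^p$ (Son and Pontelli 2007, Section 4.4).

### 2.2 Value Domains

**Definition 3 (Domain).** A *domain* is any set $D\subseteq\mathbb Z$. Its *growth* is
$$N_D(b)=|\{a\in D: |a|<2^b\}|.$$
It is *dense* if $N_D(b)\ge 2^{b^\varepsilon}$ for some $\varepsilon>0$ and all large $b$. An aggregate atom is *over* $D$ if all its values belong to $D$. A program is over $D$ if all its aggregate atoms are.

An algorithm for a problem over $D$ need only be correct on instances over $D$, and a reduction must produce only such instances. Hence the difficulty of recognizing $D$ plays no role. A *non-uniform reduction* is a polynomial-time many-one reduction with an advice string of polynomial length that depends only on the input length.

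### 2.3 Triple Systems

A *triple system* is a set $T\subseteq V_1\times V_2\times V_3$, where $V_1,V_2,V_3$ are disjoint finite sets of vertices. It is *sparse* if every vertex lies in one, two or three triples. A *perfect matching* is a set $F\subseteq T$ that covers each vertex exactly once.

The problem 3DM asks whether a triple system with $|V_1|=|V_2|=|V_3|$ has a perfect matching. It is NP-complete (Karp 1972). An instance has *size* $n$ if it has at most $n$ triples and at most $n$ vertices in each class.

**Definition 4 (Embedding).** Let $A$ be a subset of an abelian group $G$. An *embedding* of $T$ in $A$ consists of a target $t\in G$ and pairwise disjoint, non-empty *blocks* $Y_e\subseteq A$ $(e\in T)$ of equal size, with the following property. A subset of $\bigcup_{e\in T}Y_e$ has sum $t$ if and only if it equals $\bigcup_{e\in F}Y_e$ for a perfect matching $F$ of $T$.

## 3 A Reduction based on Blocks of Values

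In this section we construct embeddings and turn them into aggregate atoms. The first step works in any abelian group, which shows what properties of addition are being used.

Throughout Sections 3.1 and 3.2, $G$ is an abelian group in which $2g=0$ has exactly $\tau<\infty$ solutions. We fix a set $A\subseteq G$ of $N$ elements and integers $m\ge1$ and $L\ge3$ such that
$$|\{x_1+\dots+x_L : x_1,\dots,x_L\in A\}|\le 2^L\qquad\text{and}\qquad N\ge\tau^2L^{300m}. \tag{1}$$
For integers of $b$ bits, we will have $\tau=1$ and $L=2b$.

### 3.1 Light and Heavy Tuples

A block should have a prescribed sum, while the sums of its proper parts are unpredictable. We obtain such blocks from minimal tuples whose sum has many representations. Let
$$\theta_j=N^{j/2}(j!)^{5m}.$$
A *subtuple* of a tuple is obtained by deleting entries and keeping the order of the others.

**Definition 5 (Light and Heavy Tuples).** We classify tuples in $A^j$ by induction on $j=1,\dots,L$.

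- A tuple is a *candidate* if its entries are distinct and all its non-empty proper subtuples are light.
- A candidate of length $j$ is *heavy* if more than $\theta_j$ candidates of length $j$ have the same sum as it does. Every other candidate is *light*.

At most $\theta_j$ light tuples of length $j$ have any given sum. Since $j!\le L^j$, a uniformly random $x\in A^j$ satisfies, for every $z\in G$,
$$\Pr[x\text{ is light and has sum }z]\le\frac{\theta_j}{N^j}\le\Big(\frac{L^{5m}}{\sqrt N}\Big)^j\le\big(\tau L^{145m}\big)^{-j}. \tag{2}$$
The next two lemmas show that heavy tuples are fairly common, and that they have the property we want.

**Lemma 1.** For some $j$ with $3\le j\le L$, at least a fraction $L^{-j}$ of the tuples in $A^j$ are heavy.

*Proof.* Let $\rho_j$ be the fraction of heavy tuples in $A^j$. A given sum belongs to at most one tuple of length 1 and at most $N$ tuples of length 2. Hence $\rho_1=\rho_2=0$.

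Choose $x\in A^L$ uniformly. It has a repeated entry with probability at most $L^2/N\le1/4$. By (1) and (2), it is light with probability at most $2^LL^{-145mL}\le1/4$. If neither event occurs, a shortest non-empty subtuple of $x$ that is not light is a candidate, and so is heavy. Therefore
$$\sum_{j=3}^L\binom Lj\rho_j\ge\frac12 .$$
If $\rho_j<L^{-j}$ held for all $j$, the left side would be below $\sum_{j\ge3}1/j!<1/2$. □

**Lemma 2.** Let $z$ be the sum of a heavy tuple of length $j$. Choose $y$ uniformly among the candidates of length $j$ with sum $z$. For every non-empty proper subset $B$ of $\{1,\dots,j\}$ and every $g\in G$,
$$\Pr\Big[\sum_{i\in B}y_i=g\Big]<\binom j{|B|}^{-5m}.$$

*Proof.* Let $\beta=|B|$. If the event occurs, the subtuple on $B$ is light with sum $g$, and the complementary subtuple is light with sum $z-g$. At most $\theta_\beta\theta_{j-\beta}$ tuples have this form. There are more than $\theta_j$ choices for $y$, and $\theta_\beta\theta_{j-\beta}/\theta_j=\binom j\beta^{-5m}$. □

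### 3.2 Embedding a Triple System

We will label the vertices of $T$ by short tuples, so that the three labels of each triple together form a heavy tuple. The following counting lemma provides many such labelings. Its proof is in Appendix A.

**Lemma 3.** Let $\Omega_1,\Omega_2,\Omega_3$ be finite sets, and let $R\subseteq\Omega_1\times\Omega_2\times\Omega_3$ contain a fraction $\rho>0$ of this product. Let $T$ be a sparse triple system with $m\ge1$ triples. Choose $x_u\in\Omega_i$ uniformly and independently for each $i$ and each $u\in V_i$. Then, with probability at least $\rho^{28m}$, we have $(x_{u_1},x_{u_2},x_{u_3})\in R$ for all $(u_1,u_2,u_3)\in T$.

We can now prove the main combinatorial result.

**Theorem 1.** If (1) holds, then every sparse triple system with $m$ triples has an embedding in $A$ with blocks of size at most $L$.

*Proof.* Let $T$ be the system, and take $j$ from Lemma 1. We choose the sums of the blocks first, and then the blocks.

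*Step 1: the sums.* Write $j=j_1+j_2+j_3$ with each $j_i\ge\lfloor j/3\rfloor\ge j/5$. For $u\in V_i$, choose $x_u\in A^{j_i}$ uniformly and independently, and let $a_u$ be its sum. Put
$$t=\sum_u a_u,\qquad z_e=a_{u_1}+a_{u_2}+a_{u_3}\quad\text{for }e=(u_1,u_2,u_3)\in T .$$
Let $\mathcal E$ be the event that the concatenation $x_{u_1}x_{u_2}x_{u_3}$ is heavy for every triple of $T$. By Lemmas 1 and 3, $\Pr[\mathcal E]\ge L^{-28mj}$. On $\mathcal E$, every $x_u$ is light, being a proper subtuple of a candidate.

For $F\subseteq T$, let $\deg_F(u)$ count the triples of $F$ containing $u$. Then
$$\sum_{e\in F}z_e-t=\sum_u(\deg_F(u)-1)\,a_u. \tag{3}$$
If $F$ is a perfect matching, (3) is zero. Otherwise, fix a vertex $u\in V_i$ whose coefficient is non-zero. That coefficient is $-1$, $1$ or $2$. Once the other labels are fixed, at most $\tau$ values of $a_u$ make (3) zero. By (2), the probability that $x_u$ is light and (3) is zero is at most
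$$\tau\big(\tau L^{145m}\big)^{-j_i}\le L^{-29mj}.$$
There are at most $2^m$ sets $F$, and $2^mL^{-29mj}<L^{-28mj}$. We can thus fix labels for which $\mathcal E$ holds and
$$\sum_{e\in F}z_e=t\quad\Longleftrightarrow\quad F\text{ is a perfect matching}. \tag{4}$$

*Step 2: the blocks.* Independently for each $e\in T$, choose $y^e$ uniformly among the candidates of length $j$ with sum $z_e$. Since $\mathcal E$ holds, Lemma 2 applies to each $y^e$.

A *selection* is a family $(B_e)_{e\in T}$ of subsets of $\{1,\dots,j\}$. Its sum is $\sum_e\sum_{i\in B_e}y^e_i$, and its *rank* is
$$\mu=\max_{e\in T}\binom j{|B_e|}.$$
A selection has rank 1 exactly when each $B_e$ is empty or full. Every other selection has rank $\mu\ge j\ge3$.

Consider a selection of rank $\mu\ge j$, and a triple $e$ attaining the maximum. Fixing all tuples except $y^e$ and applying Lemma 2, we see that the selection has sum $t$ with probability less than $\mu^{-5m}$.

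The number of sets $B$ with $\binom j{|B|}\le\mu$ is at most $(j+1)\mu\le\mu^3$. So at most $\mu^{3m}$ selections have rank $\mu$. The probability that some selection of rank greater than 1 has sum $t$ is therefore at most
$$\sum_{\mu\ge3}\mu^{3m-5m}\le\sum_{\mu\ge3}\mu^{-2}<\frac12 .$$

The entries of each $y^e$ are distinct. By Lemma 2 with $|B|=1$, two given entries of different tuples coincide with probability less than $j^{-5m}$. The probability of any coincidence is at most $m^2j^{2-5m}\le m^23^{-3m}<1/2$.

Fix an outcome that avoids both failures, and let $Y_e$ be the set of entries of $y^e$. The blocks are disjoint and have size $j$. A subset of their union with sum $t$ must be a union of whole blocks. By (4), such a union has sum $t$ exactly when it comes from a perfect matching. □

**Example 2.** Let $A=\{1,\dots,N\}$ with $N$ large. A sum near $3N/2$ has $\Theta(N^2)$ representations by three distinct numbers, so heavy tuples of length 3 are common. A block is then a random triple with a prescribed sum.

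Suppose instead that different subsets of $A$ of the same size $j\le h$ always have different sums. At most $j!\le\theta_j$ candidates of length $j$ share a sum, so no tuple of length at most $h$ is heavy. The construction then uses blocks with more than $h$ elements. □

### 3.3 From Embeddings to Aggregate Atoms

We now return to the integers. For AVG we must also exclude sets of the wrong cardinality and make the bound an integer.

**Lemma 4.** Let $T$ be a sparse triple system with $m\ge1$ triples that has a perfect matching. Let $b\ge4$, and let $A$ be a set of at least $(2b)^{307m}$ integers of absolute value below $2^b$. Let $aggr$ be SUM or AVG.

There are an integer $v$ and pairwise disjoint subsets $C$ and $Y_e\neq\emptyset$ $(e\in T)$ of $A$, with at most $4bm+1$ elements in total, such that for all $Y\subseteq\bigcup_eY_e$,
$$aggr(C\cup Y)=v\quad\Longleftrightarrow\quad Y=\bigcup_{e\in F}Y_e\ \text{ for a perfect matching }F\text{ of }T.$$

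*Proof.* Let $L=2b$. The sums of $L$ elements of $A$ take at most $L2^{b+1}\le2^L$ values. So Theorem 1 applies, with $\tau=1$, to every subset of $A$ with at least $L^{300m}$ elements. For SUM, take an embedding in $A$, and let $C=\emptyset$ and $v=t$.

For AVG, let $k=mL+1$, and note that $6k^3\le L^{7m}$. Let $A_1$ be the part of $A$ in a most frequent residue class modulo $k$. Put $\Delta=\max A_1-\min A_1$ and $\delta=\Delta/(6k^2)$. Cover the range of $A_1$ by $6k^2$ consecutive intervals of length $\delta$. One of them, $[c,c+\delta]$, contains a set $A_2\subseteq A_1$ with
$$|A_2|\ge|A|/(6k^3)\ge L^{300m}.$$
One of $\min A_1$ and $\max A_1$ is at distance at least $\Delta/3$ from this interval. Call it $w$.

If $S\subseteq A_2$ has $i-1$ elements, then
$$\mathrm{AVG}(S\cup\{w\})=c+\frac{w-c}{i}+\eta,\qquad 0\le\eta<\delta .$$
For $i\ne k$, we have
$$|w-c|\cdot\Big|\frac1i-\frac1k\Big|\ge\frac{\Delta}{3k(k+1)}\ge\delta .$$
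Hence a set of the form $S\cup\{w\}$ with $k$ elements never has the same average as one of another cardinality.

Embed $T$ in $A_2$, with target $t$. All subsets of $\bigcup_eY_e$ with sum $t$ have the same cardinality $k_0\le mL$, because all perfect matchings have the same size. Let $Y_0$ be one such subset. Let $C$ consist of $w$ and $k-1-k_0$ elements of $A_2$ outside the blocks, which exist since $|A_2|\ge2k$.

Put $v=\mathrm{AVG}(C\cup Y_0)$. This is the mean of $k$ integers congruent modulo $k$, so it is an integer. Now $\mathrm{AVG}(C\cup Y)=v$ holds if and only if $|Y|=k_0$ and $Y$ has sum $t$. The second condition implies the first, and the lemma follows. □

The blocks depend on $T$, and the advice of a reduction may depend only on the input length. We therefore need one sparse system that represents all instances of a given size.

**Lemma 5.** For every $n\ge2$, there is a sparse triple system $T_n$ with $O(n\log n)$ triples and the following property. From an instance $Q$ of 3DM of size $n$, one can compute in polynomial time a set $E(Q)\subseteq T_n$ that contains a perfect matching of $T_n$ if and only if $Q$ has a perfect matching.

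*Proof.* Let $\nu$ be the power of two with $2n\le\nu<4n$. The Beneš network is a directed acyclic graph with $\nu$ sources, $\nu$ sinks, $O(\nu\log\nu)$ nodes, and in- and out-degrees at most two. Every bijection from sources to sinks is realized in it by node-disjoint paths, which can be found in polynomial time (Leighton 1992, Section 3.2).

Take two such networks and a directed path $g_1\to\dots\to g_\nu$. Add an arc from the $i$-th sink of the first network to $g_i$, and one from $g_i$ to the $i$-th source of the second. Call the first $n$ sinks of the second network *terminals*. The resulting graph $\Gamma$ is acyclic and still has in- and out-degrees at most two.

For any partial map $f$ from sources of $\Gamma$ to terminals, we can select at most one arc leaving each node so that the selected arcs lead from $s$ to $f(s)$ whenever $f(s)$ is defined. To do so, route sources with the same image to consecutive nodes $g_i$, follow the path to the last node of each group, and route that node to the image.

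The system $T_n$ uses three copies of $\Gamma$, with the nodes of the $i$-th copy in class $V_i$. Each non-terminal node $u$ gets two further vertices $u'$ and $u''$, one in each of the other classes. There are three kinds of triples:

- for each source $s$, a *main* triple consisting of the three copies of $s$;
- for each non-terminal node $u$, a *stay* triple $\{u,u',u''\}$;
- for each arc $u\to w$, a *move* triple $\{w,u',u''\}$.

Every vertex lies in one, two or three triples.

Given $Q$, add isolated triples until each class has exactly $n$ vertices. Identify each class with the terminals of the corresponding copy of $\Gamma$, and assign the at most $2n$ triples of $Q$ to distinct sources. In the $i$-th copy, select arcs leading from each assigned source to the $i$-th vertex of its triple. Let $E(Q)$ consist of the main triples of assigned sources, all stay triples, and the move triples of selected arcs.

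Suppose that $F\subseteq E(Q)$ is a perfect matching of $T_n$. For each non-terminal $u$, it contains exactly one triple through $u'$. This is a move triple exactly when $u$ is covered by a main triple or by the move triple of an incoming arc. The arcs used by $F$ thus form node-disjoint paths, which start exactly at the sources of its main triples and end exactly at the terminals. The paths follow selected arcs, so the main triples of $F$ give a perfect matching of $Q$.

Conversely, take a perfect matching of $Q$. The selected paths from its sources are node-disjoint, since two paths that meet would end at the same terminal. Take the corresponding main triples, the move triples along these paths, and the stay triples of the nodes off the paths. They form a perfect matching of $T_n$ inside $E(Q)$. □

Combining the two lemmas gives a single aggregate atom whose solutions encode 3DM.

**Theorem 2.** There is a constant $c$ with the following property. Let $n\ge2$ and $b\ge4$, let $D$ be a domain with $N_D(b)\ge b^{cn\log n}$, and let $aggr$ be SUM or AVG. There are an atom
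$$\ell\;=\;aggr(\{X\mid p(X)\})\ne v$$
over $D$, with $O(bn\log n)$ values of absolute value below $2^b$, and disjoint sets $I$ and $H_e$ $(e\in T_n)$ with union $\mathcal H(\ell)$, such that for every instance $Q$ of 3DM of size $n$,
$$\langle I,J_Q\rangle\text{ is a solution of }\ell\quad\Longleftrightarrow\quad Q\text{ has no perfect matching},$$
where $J_Q=\bigcup_{e\notin E(Q)}H_e$.

*Proof.* The system $T_n$ has a perfect matching, by Lemma 5 applied to any positive instance. It has $m=O(n\log n)$ triples, so $b^{cn\log n}\ge(2b)^{307m}$ for a suitable $c$. Apply Lemma 4, and put $I=\{p(a):a\in C\}$ and $H_e=\{p(a):a\in Y_e\}$.

The pair $\langle I,J_Q\rangle$ fails to be a solution exactly when $aggr(C\cup Y)=v$ for some $Y\subseteq\bigcup_{e\in E(Q)}Y_e$. By Lemma 4, this says that $E(Q)$ contains a perfect matching of $T_n$. Lemma 5 completes the proof. □

## 4 Complexity Considerations

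### 4.1 Dense Domains

We first show that the general upper bounds are attained over every dense domain.

**Theorem 3.** Let $D$ be dense, and let $aggr$ be SUM or AVG. For atoms $aggr(\{X\mid p(X)\})\ne v$ over $D$, and under non-uniform reductions, SCP and ACP are co-NP-hard and AEP is $\Sigma_2^p$-hard. The programs need only one aggregate atom.

*Proof.* Let $\varepsilon$ witness the density of $D$. Given a large $n$, put $b=n^{\lceil2/\varepsilon\rceil}$. Then
$$N_D(b)\ge2^{n^2}\ge b^{cn\log n}.$$
The atom $\ell$ and the sets $I$ and $H_e$ of Theorem 2 have descriptions of length polynomial in $n$. They are the advice.

*SCP.* Map $Q$ to $\ell$ and $\langle I,J_Q\rangle$. This reduces the complement of 3DM to SCP.

*ACP.* Map $Q$ to the interpretation $M=\{q\}\cup(\mathcal H(\ell)\setminus J_Q)$ and the program $P$ with the rules
$$\alpha\leftarrow\quad(\alpha\in I),\qquad \alpha\leftarrow q\quad(\alpha\in H_e,\ e\in E(Q)),\qquad q\leftarrow\ell .$$
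If $\langle I,J_Q\rangle$ is a solution, iterating $K^P_M$ derives $I$, then $q$, then the rest of $M$. Otherwise $K^P_M(I)=I$, and $q$ is never derived. Thus $M$ is an answer set exactly when $Q$ has no perfect matching.

*AEP.* Since 3DM is NP-complete, every language in $\Sigma_2^p$ has the form
$$\{x:\ \text{for some }y\in\{0,1\}^k,\ Q(x,y)\text{ has no perfect matching}\}.$$
Here $Q(x,y)$ is a polynomial-time computable instance of size $n$, and $k$ and $n$ are polynomials in $|x|$.

Given $x$, build a Boolean circuit that maps $y$ to the characteristic vector of $E(Q(x,y))$. Let $P_0$ contain the rules $y_i\leftarrow not\ \bar y_i$ and $\bar y_i\leftarrow not\ y_i$, together with the usual acyclic normal rules that evaluate this circuit. Write $s_e$ for the output atom of $e\in T_n$. The program $P_0$ has exactly one answer set $M_y$ for each $y$, and $s_e\in M_y$ if and only if $e\in E(Q(x,y))$. Let $P$ extend $P_0$ by
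$$\alpha\leftarrow\quad(\alpha\in I),\qquad \alpha\leftarrow q,\,s_e\quad(\alpha\in H_e,\ e\in T_n),$$
$$q\leftarrow\ell,\qquad f\leftarrow not\ f,\ not\ q .$$

The new rules do not define atoms of $P_0$, so an answer set of $P$ restricts to some $M_y$. By the last rule, it contains $q$ and omits $f$. It must therefore equal
$$M=M_y\cup\{q\}\cup\big(\mathcal H(\ell)\setminus J_{Q(x,y)}\big).$$
For this $M$, iterating $K^P_M$ derives $M_y\cup I$. As in the case of ACP, it goes on to derive all of $M$ exactly when $\langle I,J_{Q(x,y)}\rangle$ is a solution. Hence $P$ has an answer set if and only if $x$ is in the language. □

**Corollary 1.** Suppose that, for SUM ≠ or for AVG ≠ over some dense domain, SCP or ACP has a polynomial-time algorithm, or AEP has a nondeterministic polynomial-time algorithm. Then the polynomial hierarchy collapses.

*Proof.* The first two cases give NP ⊆ P/poly, and the third gives co-NP ⊆ NP/poly. These inclusions imply a collapse, by Karp and Lipton (1980) and Yap (1983) respectively. □

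### 4.2 Domains of Smaller Growth

To see that the density requirement cannot be weakened, we use floating-point numbers of varying precision. Let $s$ be a non-decreasing integer function with $1\le s(b)\le b$. Let $D_s$ contain, for each $b$, the positive integers of exactly $b$ bits whose odd part is below $2^{s(b)}$. Then $N_{D_s}(b)\ge2^{s(b)-1}$. The algorithm below is a routine variant of the dynamic program for subset sum.

**Theorem 4.** Over $D_s$, an SCP instance of length $n$ for SUM ≠ or AVG ≠ can be decided in time $2^{O(s(n))}n^{O(1)}$. Consequently:

1. If $s(b)=b^{o(1)}$, these problems are not co-NP-hard under non-uniform reductions, unless every NP problem has circuits of size $2^{n^{o(1)}}$.
2. If $s(b)=O(\log b)$, then ACP is in P and AEP is in NP for programs over $D_s$ with all standard aggregates and comparisons.

*Proof.* Write the values of the atoms outside $I\cup J$ as $o_i2^{e_i}$ for $1\le i\le r$, with $o_i<2^{s(n)}$ and $e_1\le\dots\le e_r$. It suffices to decide, for each $k\le r$, whether $k$ of them have a prescribed sum $t$. If $w$ is the sum of the values in $I$, the target is $t=v-w$ for SUM and $t=(|I|+k)v-w$ for AVG. The case $|I|+k=0$ is evaluated directly.

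Process the values in order. After step $i$, keep the pairs (cardinality, sum) of those subsets of the first $i$ values whose sum is congruent to $t$ modulo $2^{e_i}$. Nothing is lost, because all later values are multiples of $2^{e_i}$. The sums lie in $[0,r2^{s(n)+e_i})$, so at most $(r+1)r2^{s(n)}$ pairs are kept. This proves the time bound.

Item 1 follows by composing a reduction with this algorithm. For item 2, combine it with Son and Pontelli's polynomial-time checks for the other standard atoms. Then $lfp(K^P_M)$ is computable in polynomial time. □

Theorem 2 also gives information at every intermediate growth rate. We use the following circuit version of the Exponential Time Hypothesis (Impagliazzo et al. 2001), stated for 3DM.

> **(H)** There is $\delta>0$ such that, for all large $n$, circuits deciding the 3DM instances of size $n$ have at least $2^{\delta n}$ gates.

**Theorem 5.** Assume (H). There are constants $c'$ and $\delta'>0$ such that the following holds for SUM ≠ and for AVG ≠ over every domain $D$.

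1. Let $b\ge4$ and $N=N_D(b)\ge b^{c'}$. There is an atom over $D$, with $O(b^2)$ values of at most $b$ bits, whose solutions cannot be recognized by a circuit with fewer than $N^{\delta'/\log^2b}$ gates.
2. If SCP over $D$ has polynomial-size circuits, then $N_D(b)\le2^{O(\log^2b\,\log\log b)}$.

*Proof.* Take $c\ge1$ from Theorem 2, and let $n$ be the largest integer with $b^{cn\log n}\le N$. Choosing $c'$ large makes $n$ exceed any desired constant. Since $N\le2^{b+1}$, we have $n\log n=O(b)$ and $n+1\le b$. Maximality gives
$$\log N<c\,(n+1)\log(n+1)\log b\le2cn\log^2b. \tag{5}$$

Let $\ell$ be the atom of Theorem 2. A circuit that recognizes its solutions from their characteristic vectors decides 3DM of size $n$, once we add $n^{O(1)}$ gates computing $E(Q)$. By (H), it has at least $2^{\delta n}-n^{O(1)}\ge2^{\delta n/2}$ gates. With (5), this proves item 1.

Under the assumption of item 2, such a circuit of size $b^{O(1)}$ exists. So either $N<b^{c'}$ or $n=O(\log b)$. In the latter case, the first inequality of (5) gives the bound. □

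## 5 Related Work and Discussion

### 5.1 Complexity of Aggregate Semantics

The closest result is the co-NP-completeness of SCP proved by Son and Pontelli (2007), where the values range over all non-negative integers. Alviano et al. (2023) survey the complexity of the main semantics, including the $\Sigma_2^p$-completeness of existence for this one. Theorem 3 extends these lower bounds to every dense domain, at the price of advice. Pelov et al. (2007) and Vanbesien et al. (2022) discuss another route to tractability, which keeps all values and uses a less precise approximation of the aggregate. That route changes the answer sets.

The question of value domains matters because of the way this semantics checks one aggregate at a time. Under the FLP semantics, a single fixed non-convex aggregate pattern already makes existence $\Sigma_2^p$-hard (Alviano and Faber 2013), so large values are not needed there.

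### 5.2 Subset Sum with Restricted Numbers

The SUM case of Theorem 3 says that subset sum, with distinct items taken from any fixed dense set, is NP-hard under non-uniform reductions. We know of no earlier hardness result for an arbitrary set of integers specified only by its growth.

Hardness is known for sets designed for the purpose. Lobstein (1990) showed that subset sum remains hard when the items are known in advance, and Heeger et al. (2023) use an NP-complete version whose items come from a fixed set of polynomial size for each input size. Indeed, the usual reduction from 3DM needs only numbers with three ones in binary. So density is sufficient for hardness but not necessary.

Gandikota et al. (2018) prove hardness for items on the moment curve $(x,x^2,\dots,x^d)$; see also Wan and Zhang (2026). They too attach a group of auxiliary numbers to each choice, obtained from the algebra of that curve. Theorem 1 finds its blocks by counting alone. Passing to a minimal heavy tuple is in the spirit of the extraction of spread families in work on sunflowers (Alweiss et al. 2021). The graph in Lemma 5 is a generalized connector (Thompson 1978).

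Subset sum can become easy when an *instance* contains many numbers from a short range (Bringmann and Wellnitz 2021). There is no conflict with our result, since an instance over a dense domain may use very few of its members.

### 5.3 The Role of the Assumptions

**Remark 1 (Advice).** Let $D$ consist of the positive integers whose Kolmogorov complexity is at least half their bit length. This domain is dense and, by the standard incompressibility argument, has no infinite computably enumerable subset. A uniform reduction to SCP over $D$ could therefore use only finitely many values, and SCP over a finite domain is in P. Hence Theorem 3 fails for uniform reductions unless P = NP.

**Remark 2 (The bound).** One cannot also require $v\in D$ for SUM, because there are dense sets in which no member is a sum of distinct other members (see Łuczak and Schoen 2000). For a simple example, let $q_i=2^{4^i}$ and
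$$D=\{aq_i: i\ge1,\ q_i\le a<2q_i\}.$$
Then $N_D(b)\ge2^{b/8}$ for large $b$. The members with index below $i$ add up to less than $q_i$. By divisibility, none of them can occur in a representation of $aq_i$, and any two members with index $i$ have too large a sum. So for $v\in D$, the atom $\mathrm{SUM}(\{X\mid p(X)\})\ne v$ is false only when $p(v)$ is its sole true atom. Its solutions are easy to recognize.

**Remark 3 (Other aggregate functions).** Two tractable aggregates illustrate the conditions in (1). For a product of distinct primes, a positive $v$ is attained between $I$ and $\mathcal H(\ell)\setminus J$ exactly when it is a multiple of the product over $I$ and divides the product over $\mathcal H(\ell)\setminus J$. Here the two conditions cannot hold together, because there are too many different products. For bitwise exclusive or, Gaussian elimination checks solutions over any domain. Here the second condition fails, because $\tau=|G|$. Addition with wrap-around modulo a power of two has $\tau=2$, so Theorem 1 does apply to it.

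## 6 Conclusions and Future Work

We asked whether Son and Pontelli's tractability result extends to SUM ≠ and AVG ≠ when the collected values are restricted. Over a dense domain it does not, unless the polynomial hierarchy collapses. The reason is combinatorial: every sufficiently large set of $b$-bit integers contains exact copies of matching problems. Floating-point domains show that the density threshold for hardness cannot be lowered, unless NP has subexponential-size circuits.

The threshold for polynomial time is not determined exactly. Tractable domains reach every polynomial growth rate, and under (H) none exceeds $2^{O(\log^2b\,\log\log b)}$. We leave open whether some tractable domain has superpolynomial growth. It would also be useful to know for which explicit domains the blocks can be found efficiently, since the reductions are then uniform.

## Appendix A: Counting Labelings of a Sparse Triple System

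Embedding results of this kind are known for hypergraphs of bounded degree (Conlon et al. 2009). We give a direct proof of Lemma 3, using the entropy method familiar from work on Sidorenko's conjecture (Li and Szegedy 2011).

For a random variable $W$ taking values in a finite set $\Omega$, define its *deficiency* and *conditional deficiency* by
$$d(W)=\log|\Omega|-H(W),\qquad d(W\mid W')=\log|\Omega|-H(W\mid W'),$$
where $H$ is Shannon entropy. For a tuple of variables, $\Omega$ is the product of their sets. Both quantities are non-negative, and
$$d(W,W')=d(W')+d(W\mid W').$$
In particular, $d(W')$ and $d(W\mid W')$ are each at most $d(W,W')$.

*Proof of Lemma 3.* Let $\kappa=\log(1/\rho)$, and let $(Z_1,Z_2,Z_3)$ be uniform on $R$. Then $d(Z_1,Z_2,Z_3)=\kappa$. Draw $(Z_2,Z_3)$ first, and then draw a label $W_u$ for each vertex, class by class, with fresh randomness each time. The *cost* of $u$ is the deficiency of $W_u$ conditional on the variables used to draw it. Conditioning on further earlier variables does not change this quantity.

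- For $u\in V_1$, draw $W_u$ from the conditional distribution of $Z_1$ given $(Z_2,Z_3)$. Then $(W_u,Z_2,Z_3)\in R$, and the cost is at most $\kappa$.

- For $u\in V_2$, let $S_u$ be the set of vertices of $V_1$ that share a triple with $u$, so that $|S_u|\le3$. Write $W_{S_u}$ for their labels. Draw $W_u$ from the conditional distribution of $Z_2$ given $(Z_3,W_{S_u})$. Then $(W_{S_u},W_u,Z_3)$ is distributed as $(W_{S_u},Z_2,Z_3)$. Hence $(W_{u'},W_u,Z_3)\in R$ for every $u'\in S_u$. The cost is at most $d(Z_2,Z_3,W_{S_u})\le4\kappa$.

- For $u\in V_3$, let $S_u$ be the set of vertices of $V_1\cup V_2$ that share a triple with $u$. Draw $W_u$ from the conditional distribution of $Z_3$ given $W_{S_u}$. Then $(W_{S_u},W_u)$ is distributed as $(W_{S_u},Z_3)$, so every triple through $u$ receives labels in $R$. To bound the cost, let $S$ consist of the at most three vertices $u'\in S_u\cap V_2$ and the at most nine vertices in their sets $S_{u'}$. Then $S_u\subseteq S$, and the cost is at most
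$$d(Z_2,Z_3,W_S)\le\kappa+9\kappa+3\cdot4\kappa=22\kappa .$$

Each class has at most $m$ vertices. By the chain rule, the whole labeling has deficiency at most $\kappa+(1+4+22)m\kappa\le28m\kappa$. The entropy of a variable is at most the logarithm of the size of its support. So the support of this labeling contains at least a fraction $2^{-28m\kappa}=\rho^{28m}$ of all labelings, and each of them maps every triple of $T$ into $R$. □
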